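# Residual-Norm Subsampling Is Asymptotically Minimax among Small-Block Data Reductions for Nonparametric Softmax Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal subsampling probabilities for softmax regression are usually optimal for one parametric model, one estimator and one way of sampling. This paper lifts these three restrictions. The $N$ rows are i.i.d., the numbers of categories and covariates are fixed, and the covariate density $f$ is unknown. The class probability function $\mathbf p$ ranges over a periodic Sobolev ball, locally around an arbitrary smooth positive law. We find the exact asymptotic minimax mean squared prediction error over all sequential subsampling rules of size $n$ and all estimators. A two-step algorithm attains it by estimating probabilities proportional to $\|\mathbf y-\mathbf p(\mathbf x)\|/\sqrt{f(\mathbf x)}$, capped at one.

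Our main result compares this subsample with general data reductions. Let $J$ be the effective dimension of the problem, and suppose that $B^2\ln J=o(J)$ or $NB/n=o(J)$. No interactive procedure that extracts $n\log_2(J/B)$ bits from blocks of $B$ rows has a smaller minimax constant, and an encoding of the subsample attains the constant with that many bits. The lower bound also holds for streaming selectors with $n^{o(1)}$ passes and $J^{1-\varepsilon}$ bits of working memory when $N=n^{1+o(1)}$. This memory exponent is sharp.

*Keywords:* Data reduction, Mean squared prediction error, Optimal subsampling probabilities, Pinsker constant, Softmax regression.

## 1. Introduction

A data set that is too large to analyze has to be reduced first, and keeping some of its rows is the simplest reduction. For softmax regression, Yao, Zou and Wang [1] showed that the optimal subsampling probabilities change with the constraint used to identify the model. They removed this dependence by minimizing the mean squared prediction error. Their probabilities are optimal for linear scores, for the inverse probability weighted likelihood, and among independent draws of rows. It remains to ask whether another estimator, a more adaptive sampler, or a different kind of reduction would predict better on the same budget. We answer this question when the scores are only assumed to be smooth.

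Optimal subsampling was introduced for logistic regression in [2] and extended to several categories in [3]. Capped probabilities for Poisson sampling are derived in [4]. In correctly specified parametric models, conditional likelihood can be more efficient than weighting [5, 6, 7], so optimality for one estimator does not settle the question. The residual norm is also used as a pruning score for neural networks [8]. Exact nonparametric minimax constants originate with Pinsker [9]. Efromovich obtained them for density estimation from biased samples [10], and for sequential regression designs that choose the covariate before seeing the response [11].

Reductions to a given number of bits are studied in distributed estimation. Nonparametric rates are known for one observation per site [12, 13]. For any number of observations per site and sequential protocols, they are known up to logarithmic factors [14]. For discrete distributions, a square-root functional of the probabilities appears in [15], and the logarithm of alphabet size over block size appears in [16]. These results do not give exact constants. Zhu and Lafferty [17] give an exact constant for one encoder that sees an entire Gaussian sequence. We know of no earlier exact constant for interactive reductions of regression data. Constants are essential here, since uniform and optimal subsampling have the same rate.

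Let $\mathbf z_i=(\mathbf x_i,\mathbf y_i)$, $i=1,\dots,N$, be i.i.d. rows. The covariate has density $f$ on the torus $[0,1)^d$. The response is one of the unit vectors $\mathbf e_0,\dots,\mathbf e_K$, with

$$\Pr(\mathbf y=\mathbf e_k\mid \mathbf x)=p_k(\mathbf x)=\frac{\exp\{\beta_k(\mathbf x)\}}{\sum_{l=0}^K\exp\{\beta_l(\mathbf x)\}}.$$

The scores $\beta_k$ are unspecified functions. All conditions are placed on $\mathbf p=(p_0,\dots,p_K)^\top$, so no identifiability constraint is needed. The mean squared prediction error of an estimator is

$$\mathrm{MSPE}(\hat{\mathbf p})=\mathbb E\int\|\hat{\mathbf p}(\mathbf x)-\mathbf p(\mathbf x)\|^2f(\mathbf x)\,d\mathbf x .$$

We show that residual-norm subsampling has the smallest local minimax constant among all sequential subsampling rules. It also has the smallest constant among all interactive reductions that work on small blocks of rows, including those that quantize, hash or sketch the blocks. The main new tool, Lemma 2, bounds the Fisher information of such a reduction by that of a subsample of the same cost, without losing a constant factor. It builds on the conditional-mean representation of Fisher information used in [12]. The least favorable prior follows Golubev and Nussbaum [18], and the van Trees argument follows Gill and Levit [19].

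Section 2 treats subsampling and compares the baseline and summation constraints. Section 3 treats general reductions and streaming. Section 4 gives the algorithm, and Section 5 evaluates the constants in an example. Assumptions and proofs are in the appendix.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the Lebesgue $L^2$ norm. The array $\nabla^m$ contains all $d^m$ ordered partial derivatives of order $m$.

## 2. Optimal Subsampling without a Parametric Model

Fix any smooth positive law $(\bar f,\bar{\mathbf p})$, with expectation $\bar{\mathbb E}$. For an integer $m\ge1$ and $Q,\delta>0$, let $\mathcal P_\delta$ contain the laws $(f,\mathbf p)$ with

$$\sup|f-\bar f|\le\delta,\qquad \sup\|\mathbf p-\bar{\mathbf p}\|\le\delta,\qquad \int\|\nabla^m(\mathbf p-\bar{\mathbf p})\|^2\bar f\le Q. \tag{1}$$

The budget $n$ satisfies $n/N\to\rho\in[0,1)$. A budget in expectation must hold under every law satisfying the first two bounds in (1). Put

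$$\gamma=\frac{2m}{2m+d},\qquad J=n^{1-\gamma},\qquad A=\frac{dm\,\mathrm{vol}\{\xi\in\mathbb R^d:\|\xi\|\le1\}}{(2\pi)^d(m+d)(2m+d)},$$

$$\Psi(V)=(1+2m/d)\,Q^{1-\gamma}(AV)^\gamma .$$

Here $J$ is the effective dimension, and $\Psi(V)$ is Pinsker's constant at noise variance $V$. We say that a class of procedures has *exact risk* $\Psi$ if both the lower and upper limits in $n$ of

$$n^\gamma\inf\ \sup_{\mathcal P_\delta}\ \mathrm{MSPE}(\hat{\mathbf p})$$

tend to $\Psi$ as $\delta\downarrow0$. The infimum is over the procedures in the class and all estimators based on their output. Our lower bounds hold for every fixed $\delta>0$.

Define the score

$$r(\mathbf x,\mathbf y)=\|\mathbf y-\bar{\mathbf p}(\mathbf x)\|\big/\sqrt{\bar f(\mathbf x)} .$$

A *design* is a continuous positive function $a(\mathbf x,\mathbf y)$ with $\bar{\mathbb E}a=1$ and $\rho a\le1$.

**Theorem 1.** *Under Assumption 1 in Appendix A, keep each row independently with probability $\min\{1,na(\mathbf z_i)/N\}$, for a given design $a$. The exact risk is $\Psi\{V(a)\}$, where $V(a)=\bar{\mathbb E}(r^2/a)$.*

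### 2.1. Sequential Subsampling Rules

Let $c_*$ be the unique constant for which

$$a_*=\min(1/\rho,\ c_*r) \tag{2}$$

satisfies $\bar{\mathbb E}a_*=1$, and put $V_*=V(a_*)$. When $\rho=0$ there is no cap, and $V_*=(\bar{\mathbb E}r)^2$.

A *sequential rule* visits the rows in order. It keeps row $i$ with a probability that may depend in any measurable way on $i$, on $\mathbf z_i$, on a random seed, and on the rows already kept and their indices. The estimator sees the kept rows, their indices and the seed. Any number of pilot steps is therefore allowed.

**Theorem 2.** *Under Assumption 1, the class of sequential rules with expected subsample size at most $n$ has exact risk $\Psi(V_*)$.*

### 2.2. Comparison between Baseline Constraint and Summation Constraint

Apply the parametric method of [1] to covariates that indicate the cells of a fine partition. Suppose cell $c$ has relative frequency $f_c$ and positive fitted probabilities $\mathbf p_c$, and let $\boldsymbol\phi_c=\mathrm{diag}(\mathbf p_c)-\mathbf p_c\mathbf p_c^\top$. The matrices $\mathbf M_N$ and $\boldsymbol\Omega_G$ in equation (7) of [1] then have blocks $f_c\boldsymbol\phi_c$ and $f_c\boldsymbol\phi_c^2$. The prediction-optimal probabilities of [1] become proportional to $\|\mathbf y-\mathbf p_c\|/\sqrt{f_c}$, the discrete form of $r$.

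For uniform covariates, these coincide with the L-optimal probabilities under the summation constraint. The L-optimal probabilities under the baseline constraint omit coordinate $0$ of the residual.

By Theorem 1, no choice of estimator compensates for this omission. When $\rho=0$, a design $a$ needs $V(a)/V_*$ times as many rows as $a_*$. Take $\bar f=1$ and $\bar{\mathbf p}=(1-\varepsilon,\varepsilon/K,\dots,\varepsilon/K)^\top$. As $\varepsilon\to0$, the ratio for the baseline design tends to

$$\frac{(1+K^{-1/2})(K^{1/2}+K^{-1/2}+2)}{(\sqrt{1+1/K}+\sqrt2)^2}.$$

This equals one for two categories and grows like $\sqrt K/(1+\sqrt2)^2$.

## 3. Optimality among Blockwise Data Reductions

Split the rows into consecutive blocks of size $B$, the last possibly smaller. A *reduction* builds a record, starting from a random seed independent of the data. At each step, the record so far determines one of three actions:

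1. Append a specified row exactly.
2. Append one bit, which is a specified measurable function of the rows in one specified block.
3. Stop.

Blocks may be revisited in any order, and computation is unrestricted. The estimator sees the record. The *cost* is

$$\#\{\text{rows appended}\}+\frac{\#\{\text{bits appended}\}}{\log_2(J/B)} . \tag{3}$$

Reductions that append no rows are the fully interactive (blackboard) protocols of distributed estimation, with $B$ rows at each site.

**Theorem 3.** *Suppose Assumption 1 holds, and that $B^2\ln J=o(J)$ or $NB/n=o(J)$ (Assumption 2). The class of reductions with expected cost at most $n$ has exact risk $\Psi(V_*)$. So does the subclass that appends no rows and at most $n\log_2(J/B)$ bits. In both classes the risk is attained by encoding the subsample of Algorithm 1.*

Thus a kept row is worth asymptotically $\log_2(J/B)$ bits, and subsampling is an asymptotically optimal use of those bits. For blocks of size $o(\sqrt{J/\ln J})$, this holds however large $N$ is.

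Theorem 3 also applies to samplers whose decisions depend on discarded rows. A *streaming selector* makes $L$ passes over the data and carries $S\ge1$ bits of working memory from one row to the next. It may read a seed, its position in the stream, and the subsample so far. It may append the current row to the subsample, with at most $n$ appends in total and no deletions. The estimator sees the subsample with its indices, the seed and the final memory.

**Theorem 4.** *Suppose Assumption 1 holds and $LN/n=n^{o(1)}$. Fix $\varepsilon\in(0,1)$.*

*(a) If $S\le J^{1-\varepsilon}$, the class of streaming selectors has exact risk $\Psi(V_*)$.*

*(b) If $S\ge J^{1+\varepsilon}$ and $\rho=0$, its exact risk is $0$.*

**Remark 1.** Part (a) covers sampling with replacement as in [1], and selection of the rows with the largest scores, when the scores are computed from a pilot and stored with $O(\ln N)$ bits. Part (b) shows that some limit on pooling information across rows is necessary.

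**Remark 2.** The error in [1] is measured from the full-data fit. If $\rho=0$, the triangle inequality shows that our exact risks are unchanged when $\mathbf p$ is replaced in the loss by a full-data estimator with risk $O(N^{-\gamma})$.

**Remark 3.** The lower bounds perturb $f$ as well as $\mathbf p$. They do not cover a known covariate density or a correctly specified finite-dimensional model.

## 4. Practical Implementation

The design (2) involves unknown functions, which a pilot sample can estimate. Put

$$\omega=\{\ln(J/B)\}^{1/2},\qquad n_1=\lceil\sqrt n\rceil,\qquad N_2=\min(N-n_1,\lceil n\omega\rceil),$$

with $B=1$ if only a subsample is wanted. Divide the torus into *coarse* cubes of side $1/\lceil\omega\rceil$. Divide each of these into $\lceil J^{1/d}\rceil^d$ equal *fine* cubes. There are $M\asymp J\omega^d$ fine cubes.

On each fine cube, let $\mathbf v(\mathbf x)$ list a basis of the polynomials of degree less than $m$, orthonormal for the uniform distribution on that cube, with $v_1=1$. Use rescaled copies of one basis, so that all coordinates are bounded by a constant $C_v$. A *rounding* of $\mathbf v(\mathbf x)$ keeps the first coordinate and replaces each other coordinate by $\pm C_v$ at random, preserving its mean.

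**Algorithm 1** Two-Step Residual-Norm Subsampling

(i) Keep the first $n_1$ rows. Form the histogram law $(\tilde f,\tilde{\mathbf p})$ on the coarse cubes, adding one count to each cube and category. Write $\tilde{\mathbb E}$ for its expectation and $\tilde r=\|\mathbf y-\tilde{\mathbf p}\|/\tilde f^{1/2}$.

(ii) Put $\tilde\pi=\min(1,\tilde c\,\tilde r)$, where $N_2\tilde{\mathbb E}\tilde\pi=n(1-\omega^{-1/2})$. Keep each of the next $N_2$ rows independently with probability $\tilde\pi(\mathbf z_i)$. If the number kept in this step reaches $\lfloor n(1-\omega^{-1/2}/2)\rfloor$, stop and output equal class probabilities.

(iii) For each row kept in step (ii), draw two independent roundings $\mathbf v_i'$ and $\mathbf v_i''$ of $\mathbf v(\mathbf x_i)$. On each fine cube $c$, solve

$$\sum_{i\text{ kept in (ii)},\ \mathbf x_i\in c}\frac{(\mathbf y_i-\hat{\boldsymbol\Theta}_c\mathbf v_i'')\,\mathbf v_i'^{\top}}{\tilde\pi(\mathbf z_i)}=\mathbf 0 .$$

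Set $\hat{\boldsymbol\Theta}_c=\mathbf 0$ unless the solution is unique and has norm at most $2$. Put $\check{\mathbf p}=\hat{\boldsymbol\Theta}_c\mathbf v$ on $c$.

(iv) Let $\tilde a=N_2\tilde\pi/n$, $\tilde V=\tilde{\mathbb E}(\tilde r^2/\tilde a)$ and $\tilde h=\{A\tilde V/(nQ)\}^{1/(2m+d)}$. Multiply the Fourier coefficient of $\check{\mathbf p}$ at $j\in\mathbb Z^d$ by

$$\tilde\lambda_j=\big[1-\tilde h^m(\|2\pi j\|^m-\omega)_+\big]_+ .$$

Project the result pointwise onto the probability simplex to obtain $\hat{\mathbf p}$.

**Theorem 5.** *Under Assumptions 1 and 2, for large $n$, Algorithm 1 is a sequential rule that keeps at most $n$ rows. It can also be run as a reduction that appends no rows and at most $n\log_2(J/B)$ bits. It satisfies*

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ n^\gamma\sup_{\mathcal P_\delta}\mathrm{MSPE}(\hat{\mathbf p})\le\Psi(V_*).$$

**Remark 4.** The algorithm uses $m$ and $Q$, but not $\bar f$, $\bar{\mathbf p}$ or $\delta$. The roundings serve only to shorten the encoding. For $m=1$, step (iii) gives the weighted class frequencies, which are the fitted values of the weighted softmax likelihood with cube indicators.

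## 5. Numerical Results

Table 1 evaluates the constants of Theorems 1 and 2 in the example of Section 2.2, with $\varepsilon=0.05$ and $\rho=0$. The entries are computed from the formulas and are not simulations.

**Table 1.** Subsample size needed, relative to the optimal design, to reach the same asymptotic minimax risk.

| $K$ | Uniform | Baseline residual | Summation residual |
|---|---|---|---|
| 5 | 6.66 | 1.08 | 1 |
| 100 | 7.16 | 2.31 | 1 |
| 1000 | 7.19 | 6.07 | 1 |

## Appendix A. Assumptions and Theoretical Proofs

### Assumptions

**Assumption 1.** The positive integers $K,d,m$ and the radius $Q$ are fixed. The density $\bar f$ and all components of $\bar{\mathbf p}$ are positive, periodic and infinitely differentiable. Also, $n\to\infty$ and $n/N\to\rho\in[0,1)$.

**Assumption 2.** $\min(B^2\ln J,\ NB/n)=o(J)$.

Assumption 2 holds for $B=1$, and it always implies $B=o(J)$.

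Let $\lambda(\xi)=(1-\|\xi\|^m)_+$ and $I_i=(2\pi)^{-d}\int\lambda^i$. Integration in polar coordinates gives $I_1=(1+2m/d)A$ and $I_1=A+I_2$. For a given $V$, put

$$h=\{AV/(nQ)\}^{1/(2m+d)},\qquad D=V/(nh^d).$$

Then $h^{-d}\asymp J$, and

$$h^{2m}Q=AD,\qquad I_1D=\Psi(V)n^{-\gamma}. \tag{A.1}$$

### Two lemmas on reductions

Let the rows have law $P$, and let $T$ be the final record, including the seed. A sequential rule is a reduction with $B=1$ whose keep-or-discard bits are free of charge. Its randomization is placed in the seed.

Given $T$, hold the appended rows at their recorded values. Let $\alpha_b$ be the probability that fresh independent draws from $P$ for the other rows of block $b$ reproduce all the bits that this block supplied. Define

$$\mathcal I=\mathbb E\sum_b\ln(1/\alpha_b).$$

**Lemma 1.** *Given $T$, the blocks are independent. The unappended rows of block $b$ follow their product law conditioned on an event of probability $\alpha_b$. Moreover, $\mathcal I\le(\ln2)\,\mathbb E\#\{\text{bits}\}$. For a sequential rule, $\mathcal I\le\mathbb E\#\{\text{kept rows}\}$.*

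*Proof.* Fix the seed. The data sets that produce a given record form a product set over the blocks, since each action involves one block. Fubini's theorem gives the first two claims.

Now run the reduction with fair coins in place of the bits and fresh draws from $P$ in place of the appended rows. Again by Fubini's theorem, the true law of $T$ has density $2^{\#\{\text{bits}\}}\prod_b\alpha_b$ with respect to the law of this run. The reciprocal of a density has mean at most one under the true law. Jensen's inequality gives the first bound on $\mathcal I$.

For a sequential rule, let $q_i$ be the probability of keeping row $i$ given the seed and the past. Then $\alpha_i=1$ if the row is kept, and $\alpha_i=1-q_i$ otherwise. Hence

$$\mathcal I=\sum_i\mathbb E\Big\{(1-q_i)\ln\frac1{1-q_i}\Big\}\le\sum_i\mathbb Eq_i .\qquad\square$$

**Lemma 2.** *Partition the space of rows into finitely many cells $c$ with $BP(c)\le\mu$. Let $H$ take values in a Euclidean space, with $\|H\|\le H_{\max}$. Suppose that $\int_cH\,dP=0$ for every cell, and that values of $H$ on different cells are orthogonal. Let $\eta>0$ satisfy $\ell:=\ln(\eta/\mu)-1>0$.*

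*Let $\nu_0$ be the expected counting measure of the appended rows, and $n_B$ the expected number of blocks used. There is a measure $\nu_1$ of mass at most $(1+\mu/\eta)\mathcal I/\ell$ such that $\nu=\nu_0+\nu_1\le NP$ and*

$$\Big[\mathbb E\Big\|\mathbb E\Big\{\sum_{i=1}^NH(\mathbf z_i)\Bigm|T\Big\}\Big\|^2\Big]^{1/2}\le\Big\{\int\|H\|^2d\nu+H_{\max}^2(B-1)\mu n_B\Big\}^{1/2}+H_{\max}\Big(\frac{\eta\mathcal I}{\ell}\Big)^{1/2}.$$

*Proof.* Put $Y_b=\mathbb E\{\sum_{i\in b}H(\mathbf z_i)\mid T\}$. The block sums are centered and independent, and they are also independent given $T$. Hence $\mathbb E\langle Y_b,Y_{b'}\rangle=0$ for $b\ne b'$. The left side therefore equals $(\sum_b\mathbb E\|Y_b\|^2)^{1/2}$.

Fix $T$ and a block $b$ with $B'\le B$ unappended rows. Let $w$ be the average of their conditional marginal densities with respect to $P$, with $w=1$ if $B'=0$. Put

$$t_c=B'\int_c|w-1|\,dP .$$

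By Lemma 1, the relative entropy of their joint conditional law from the product law is $\ln(1/\alpha_b)$. Superadditivity and convexity of relative entropy give

$$\ln(1/\alpha_b)\ge B'\int(w\ln w-w+1)\,dP .$$

Let

$$F(t)=(1+t)\ln(1+t)-t=t^2\int_0^1\frac{1-u}{1+tu}\,du .$$

Then $w\ln w-w+1=F(w-1)\ge F(|w-1|)$. On $t>0$, the function $F$ is convex, $F(t)/t$ increases, and $F(t)/t^2$ decreases. Jensen's inequality on each cell, followed by $B'P(c)\le\mu$, gives

$$\ln(1/\alpha_b)\ge\sum_c\mu F(t_c/\mu).$$

Call a cell *heavy* for this block if $t_c>\eta$, and *light* otherwise. Since $\mu F(\eta/\mu)\ge\eta\ell$, the two monotonicity properties yield

$$\sum_{c\text{ heavy}}t_c+\frac1\eta\sum_{c\text{ light}}t_c^2\le\frac{\ln(1/\alpha_b)}{\ell}. \tag{A.2}$$

*Mark* a row if it is appended or lies in a heavy cell of its block. Let $\nu$ be the expected counting measure of the marked rows, so that $\nu_0\le\nu\le NP$. Given $T$, the expected number of marked unappended rows in block $b$ is at most

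$$\sum_{c\text{ heavy}}(t_c+\mu)\le(1+\mu/\eta)\sum_{c\text{ heavy}}t_c .$$

With (A.2), this bounds the mass of $\nu_1=\nu-\nu_0$ as claimed.

Because $H$ integrates to zero on each cell,

$$Y_b=\mathbb E\Big\{\sum_{i\in b,\ i\text{ marked}}H(\mathbf z_i)\Bigm|T\Big\}+\sum_{c\text{ light}}B'\int_cH\,(w-1)\,dP=:Y_b'+Y_b'' .$$

Orthogonality across cells and (A.2) give $\sum_b\mathbb E\|Y_b''\|^2\le H_{\max}^2\eta\mathcal I/\ell$.

Let $X_b$ count the ordered pairs of distinct rows of block $b$ that share a cell. An unused block has no marked rows. Jensen's inequality and orthogonality therefore give

$$\sum_b\mathbb E\|Y_b'\|^2\le\int\|H\|^2d\nu+H_{\max}^2\sum_b\mathbb E\big(X_b1\{b\text{ is used}\}\big).$$

Whether $b$ is ever used depends only on the seed and the other blocks, so this event is independent of $X_b$. Also, $\mathbb EX_b\le B(B-1)\sum_cP(c)^2\le(B-1)\mu$. Minkowski's inequality completes the proof. $\square$

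### Proof of the lower bounds in Theorems 1, 2 and 3

Use the given design $a$ for Theorem 1, and $a=a_*$ otherwise. Let $V=V(a)$, with $h$ and $D$ as in (A.1). We may assume that $\hat{\mathbf p}$ takes values in the simplex, so the loss is at most $2$. Fix $\varepsilon\in(0,1/2)$.

**Step 1: a local basis.** The functions $\psi_j(t)=\cos(2\pi j^\top t)+\sin(2\pi j^\top t)$, $j\in\mathbb Z^d$, are orthonormal on the unit cube, and $\psi_j^2+\psi_{-j}^2=2$. For a large $R$, restrict $j$ to $\varepsilon\le\|2\pi j/R\|<1$, and put

$$\lambda_j=\lambda(2\pi j/R),\qquad\tau_j=\lambda_j/(1-\lambda_j).$$

Choose a smooth $\chi$ with compact support in the open cube, $0\le\chi\le1$ and $\int\chi\ge1-\varepsilon$. Define

$$\varphi_j=\chi\Big(\psi_j-\frac{\int\chi\psi_j}{\int\chi}\Big),$$

so that $\int\varphi_j=0$.

As $R\to\infty$, uniformly in the permitted $j$, we have $\int\chi\psi_j\to0$ and $\|\nabla^m\varphi_j\|_2\le\{1+o(1)\}\|2\pi j\|^m$. Also, $\lambda_j^2/\tau_j=\tau_j\|2\pi j/R\|^{2m}=\lambda_j(1-\lambda_j)$. By pairing $j$ with $-j$ and using Riemann sums, we can fix $R$ such that

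$$\begin{aligned}
\sup_t\sum_j\lambda_j^2\varphi_j(t)^2&\le(1+\varepsilon)R^dI_2, &\qquad \sum_j\lambda_j\int\varphi_j\psi_j&\ge(1-C\varepsilon)R^dI_1,\\
\sum_j\lambda_j^2/\tau_j&\le(1+\varepsilon)R^dA, & \sum_j\tau_j\|\nabla^m\varphi_j\|_2^2&\le(1+\varepsilon)R^{2m+d}A.
\end{aligned}\tag{A.3}$$

Here $C$ depends only on $m$ and $d$. From now on $\varepsilon$ and $R$ are fixed and $n\to\infty$.

**Step 2: the prior.** Divide the torus into cubes $c$ of side $w=1/\lceil1/(Rh)\rceil\sim Rh$, with lower corners $\mathbf x_c$. On $c$, put $\varphi_{cj}(\mathbf x)=w^{-d/2}\varphi_j\{(\mathbf x-\mathbf x_c)/w\}$, and extend by zero. Define $\psi_{cj}$ in the same way. Write $\bar q_k=\bar f\bar p_k$ and $g=\bar f^{1/2}$, and set

$$\kappa_{ck}=\Big\{\frac{\bar q_k(\mathbf x_c)}{n\,a(\mathbf x_c,\mathbf e_k)}\Big\}^{1/2},\qquad \mathbf u_{ck}=\kappa_{ck}\frac{\mathbf e_k-\bar{\mathbf p}(\mathbf x_c)}{g(\mathbf x_c)} .$$

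A Riemann sum gives

$$\sum_{c,k}\|\mathbf u_{ck}\|^2\sim V/(nw^d)\sim R^{-d}D. \tag{A.4}$$

Choose a symmetric, compactly supported $C^1$ density with variance at most $1-\varepsilon$ and Fisher information at most $1+2\varepsilon$. A smoothly truncated normal density will do, since $(1-\varepsilon)(1+2\varepsilon)>1$. Let the variables $\theta_{cjk}/\sqrt{\tau_j}$ be independent with this density. Give $(\mathbf x,\mathbf e_k)$ the joint density

$$q_k^\theta=\bar q_k+\Delta_k,\qquad\Delta_k=\sum_{c,j}\theta_{cjk}\kappa_{ck}\varphi_{cj}.$$

We have $\int\Delta_k=0$. Since $n^{-1}\asymp w^{2m+d}$, we also have $\sup\|\nabla^i\Delta_k\|=O(w^{m-i})$ for $0\le i\le m$, uniformly in $\theta$. For large $n$ this defines a law $P_\theta=(f_\theta,\mathbf p_\theta)$, which converges uniformly to $(\bar f,\bar{\mathbf p})$. It satisfies

$$\mathbf p_\theta-\bar{\mathbf p}=\sum_k\frac{\Delta_k(\mathbf e_k-\bar{\mathbf p})}{f_\theta},\qquad \frac{\partial\mathbf p_\theta}{\partial\theta_{cjk}}=\kappa_{ck}\varphi_{cj}\frac{\mathbf e_k-\mathbf p_\theta}{f_\theta}. \tag{A.5}$$

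Differentiate the first identity $m$ times. Every term in which the factor $\Delta_k$ receives fewer than $m$ derivatives is $O(w)$. Thus, uniformly,

$$g\nabla^m(\mathbf p_\theta-\bar{\mathbf p})=\sum_{c,j,k}\theta_{cjk}\,\mathbf u_{ck}\otimes\nabla^m\varphi_{cj}+o(1).$$

By (A.1), (A.3) and (A.4), the integral in (1) has prior mean at most

$$(1-\varepsilon^2)ADh^{-2m}+o(1)=(1-\varepsilon^2)Q+o(1).$$

This integral is a sum of $w^{-d}$ independent terms of size $O(w^d)$. By Hoeffding's inequality, the prior probability that $P_\theta\notin\mathcal P_\delta$ is exponentially small in $J$, and hence is $o(D)$. Since $f_\theta/\bar f\to1$ uniformly, it suffices to bound the Bayes risk $\mathbb E\|g(\hat{\mathbf p}-\mathbf p_\theta)\|_2^2$ from below.

**Step 3: the van Trees argument.** Let $U_{cjk}$ be the derivative in $\theta_{cjk}$ of the log joint density of $\theta$ and all $N$ rows. Define the random function

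$$\mathbf U=\sum_{c,j,k}\lambda_jU_{cjk}\,\mathbf u_{ck}\psi_{cj}.$$

By (A.5), $g\,\partial\mathbf p_\theta/\partial\theta_{cjk}=\{\mathbf u_{ck}+o(n^{-1/2})\}\varphi_{cj}$ uniformly. Integration by parts in $\theta$, followed by (A.3) and (A.4), gives

$$\mathbb E\langle g(\hat{\mathbf p}-\mathbf p_\theta),\mathbf U\rangle=\sum_{c,j,k}\lambda_j\,\mathbb E\Big\langle g\frac{\partial\mathbf p_\theta}{\partial\theta_{cjk}},\mathbf u_{ck}\psi_{cj}\Big\rangle\ge\{1-C\varepsilon-o(1)\}I_1D. \tag{A.6}$$

The left side is unchanged if $\mathbf U$ is replaced by $\mathbf U'=\mathbb E(\mathbf U\mid\theta,T)$.

Write $\mathbf U=\mathbf U_0+\sum_iH(\mathbf z_i)$, where $\mathbf U_0$ comes from the prior density and, for $\mathbf x\in c$,

$$H(\mathbf x,\mathbf e_k)=\frac{\kappa_{ck}}{q_k^\theta(\mathbf x)}\sum_j\lambda_j\varphi_{cj}(\mathbf x)\,\mathbf u_{ck}\psi_{cj}.$$

The map $H$ takes values in a finite-dimensional subspace of $L^2$. Its values on different cubes are orthogonal, and its $P_\theta$-integral over each cube is zero. Therefore

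$$\mathbb E\|\mathbf U'\|_2^2=\mathbb E\|\mathbf U_0\|_2^2+\mathbb E\Big\|\mathbb E\Big\{\sum_iH(\mathbf z_i)\Bigm|\theta,T\Big\}\Big\|_2^2. \tag{A.7}$$

By (A.3) and (A.4), the first term is at most $\{(1+\varepsilon)(1+2\varepsilon)+o(1)\}AD$. Also, uniformly in $\theta$ and $\mathbf z$,

$$\|H(\mathbf z)\|_2^2\le\{1+\varepsilon+o(1)\}\frac{I_2}{n^2h^d}\cdot\frac{r(\mathbf z)^2}{a(\mathbf z)^2}=O(D/n). \tag{A.8}$$

**Step 4: the information in the record.** For each $\theta$, apply Lemma 2 with the cubes as cells. Take $\mu$ to be a suitable constant multiple of $B/J$, and $\eta=1/\ln(J/B)$. Then $\mu/\eta\to0$ and $\ell\sim\ln(J/B)$. The bounds below are uniform in $\theta$ and in the procedure.

In Theorems 1 and 2, we have $B=1$, and Lemma 1 gives $\mathcal I=O(n)$. So $\nu_1$ has mass $o(n)$.

In Theorem 3, Lemma 1 and (3) give $\mathcal I/\ell=O(n)$, and show that $\nu$ has mass at most $n+o(n)$. Moreover, $n_B\le\min(2N/B,\ n\log_2J)$. Assumption 2 then gives $(B-1)\mu n_B=o(n)$.

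In all three cases, Lemma 2 and (A.8) bound the second term of (A.7), given $\theta$, by

$$(1+\varepsilon)\frac{I_2}{n^2h^d}\int\frac{r^2}{a^2}\,d\nu+o(D).$$

We claim that $\int(r/a)^2d\nu\le nV+o(n)$. In Theorem 1 this follows from $d\nu_0\le na\,dP_\theta$. In Theorems 2 and 3, definition (2) gives

$$(r/a_*)^2=c_*^{-2}+(\rho^2r^2-c_*^{-2})_+ .$$

Integrate the first summand using the bound on the mass of $\nu$, and the second using $\nu\le NP_\theta$. The second summand vanishes if $\rho=0$. If $\rho>0$, it is positive only where $a_*=1/\rho\sim N/n$. The integral is therefore at most $n\bar{\mathbb E}\{a_*(r/a_*)^2\}+o(n)=nV_*+o(n)$, as claimed.

Hence the second term of (A.7) is at most $\{1+\varepsilon+o(1)\}I_2D$. Combining (A.6) and (A.7) with $\|X\|^2\ge2\langle X,Y\rangle-\|Y\|^2$ gives

$$\mathbb E\|g(\hat{\mathbf p}-\mathbf p_\theta)\|_2^2\ge\{2I_1-A-I_2-O(\varepsilon)-o(1)\}D=\{I_1-O(\varepsilon)-o(1)\}D.$$

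The constant in $O(\varepsilon)$ depends only on $m$ and $d$. Use (A.1), let $n\to\infty$, and then let $\varepsilon\to0$. $\square$

### Proof of Theorem 5 and of the upper bounds in Theorems 1, 2 and 3

Write $o_*(1)$ for a quantity that tends to zero, uniformly over $\mathcal P_\delta$, when first $n\to\infty$ and then $\delta\downarrow0$. Take $\delta$ small enough that $f$ and all $p_k$ are bounded away from zero. The loss is at most $2$, so events of probability $O(n^{-2})$ can be ignored.

**Step 1: the budget.** The number of kept rows is at most $n_1+n(1-\omega^{-1/2}/2)\le n$ for large $n$.

For the encoding, the coarse cubes and categories of the pilot take $O(n_1\ln n)$ bits. A row kept in step (ii) enters the estimator only through its fine cube, its category and the signs of its roundings. These form a symbol in an alphabet of size $O(M)$.

Split the alphabet into $B$ groups of size $O(M/B)$. Each block that meets the $N_2$ screened rows goes through the groups in order. For each kept row with its symbol in the current group, it sends a $1$ and the position of the symbol in the group. It closes the group with a $0$. The total number of bits is at most

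$$O(n_1\ln n)+N_2+2B+n(1-\omega^{-1/2}/2)\{\log_2(M/B)+O(1)\}.$$

We have $\log_2(J/B)\asymp\omega^2$, $N_2=O(n\omega)$ and $\ln(M/J)=O(\ln\omega)$. The total is therefore at most

$$n\log_2(J/B)\{1-\omega^{-1/2}/2+O(1/\omega)\},$$

which is within the budget for large $n$.

**Step 2: the pilot.** Each pair of a coarse cube and a category has probability of order $\omega^{-d}$. By Hoeffding's inequality, outside a negligible event, all these probabilities are estimated with relative error at most $n^{-1/8}$. Condition on such a pilot.

Without its stopping rule, step (ii) keeps $n(1-\omega^{-1/2})\{1+O(n^{-1/8})\}$ rows on average. Bernstein's inequality shows that the stopping event is negligible. We may therefore analyze the algorithm without it.

We have $\sup|\tilde r-r|=o_*(1)$, $N_2/n\to1/\rho\in(1,\infty]$ and $\tilde{\mathbb E}\tilde a\to1$. The map $c\mapsto\bar{\mathbb E}\min(1/\rho,cr)$ is continuous and strictly increasing near $c_*$. Hence, with $a=a_*$ and $V=V_*$,

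$$\sup|\tilde a-a|=o_*(1),\qquad\tilde h=\{1+o_*(1)\}h. \tag{A.9}$$

The remaining steps use the design only through (A.9).

**Step 3: the fit on each cube.** Let $\mathbf x_c$ be a corner of the fine cube $c$, and let $\boldsymbol\Theta_c$ minimize $\int_c\|\mathbf p-\boldsymbol\Theta\mathbf v\|^2f$. Repeated use of Poincaré's inequality on cubes gives

$$\sum_c\int_c\|\mathbf p-\boldsymbol\Theta_c\mathbf v\|^2=O(M^{-2m/d})\,\|\nabla^m\mathbf p\|_2^2=o(n^{-\gamma}).$$

On $c$ we have $\mathbf p=\bar{\mathbf p}(\mathbf x_c)+o_*(1)$, so $\boldsymbol\Theta_c=(\bar{\mathbf p}(\mathbf x_c),\mathbf 0,\dots,\mathbf 0)+o_*(1)$.

For each screened row, put

$$W_{ic}=\frac{M\,1\{i\text{ kept},\ \mathbf x_i\in c\}}{n\,\tilde a(\mathbf z_i)\bar f(\mathbf x_c)},$$

and define

$$\hat{\mathbf G}_c=\sum_iW_{ic}\mathbf v_i''\mathbf v_i'^\top,\qquad\boldsymbol\Xi_c=\sum_iW_{ic}(\mathbf y_i-\boldsymbol\Theta_c\mathbf v_i'')\mathbf v_i'^\top .$$

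The equation in step (iii) is $(\hat{\boldsymbol\Theta}_c-\boldsymbol\Theta_c)\hat{\mathbf G}_c=\boldsymbol\Xi_c$. The roundings are unbiased and conditionally independent, so $\mathbf G_c:=\mathbb E\hat{\mathbf G}_c=\mathbf I+o_*(1)$. By the normal equations for $\boldsymbol\Theta_c$, each summand of $\boldsymbol\Xi_c$ has mean zero.

In both sums the terms are $O(M/n)$, and their variances add to $O(M/n)$. By Bernstein's inequality, outside a negligible event, all $\|\hat{\mathbf G}_c-\mathbf G_c\|$ and $\|\boldsymbol\Xi_c\|$ are $O\{(M\ln n/n)^{1/2}\}$. Then no solution is reset to zero, and

$$\hat{\boldsymbol\Theta}_c-\boldsymbol\Theta_c=\mathbf Z_c+O(M\ln n/n),\qquad\mathbf Z_c=\boldsymbol\Xi_c\mathbf G_c^{-1}.$$

Put $\boldsymbol\zeta=\sum_c\mathbf Z_c\mathbf v1_c$. Since $M\ln n/n=o(n^{-\gamma/2})$, outside that event we have $\|\check{\mathbf p}-\mathbf p-\boldsymbol\zeta\|_2=o(n^{-\gamma/2})$.

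The matrices $\mathbf Z_c$ are centered, with $\mathbb E\|\mathbf Z_c\|^2=O(M/n)$. They are uncorrelated across cubes, because each summand is centered and each row lies in one cube. Their first columns satisfy

$$\mathbb E\|\mathbf Z_{c,1}\|^2=\frac Mn\Big\{\sum_k\bar p_k(\mathbf x_c)\frac{r(\mathbf x_c,\mathbf e_k)^2}{a(\mathbf x_c,\mathbf e_k)}+o_*(1)\Big\}. \tag{A.10}$$

Let $\Lambda$ be the Fourier multiplier in step (iv), which is a contraction on $L^2$. Projection onto the simplex cannot increase the loss. With $g=\bar f^{1/2}$, it follows that

$$\mathrm{MSPE}(\hat{\mathbf p})\le\{1+o_*(1)\}\big\{\mathbb E\|g\Lambda\boldsymbol\zeta\|_2^2+\|g(I-\Lambda)\mathbf p\|_2^2\big\}+o(n^{-\gamma}). \tag{A.11}$$

**Step 4: the variance.** Let $\mathcal K(\mathbf x)=\sum_j\tilde\lambda_je^{2\pi\mathrm ij^\top\mathbf x}$. Since $\tilde h^m\omega\to0$, we have $\|\mathcal K\|_2^2\sim I_2\tilde h^{-d}$.

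There are $O(h^{-d})$ nonzero weights $\tilde\lambda_j$, and neighboring weights differ by $O(h)$. Parseval's identity gives $\int|\mathcal K|^2|e^{2\pi\mathrm ix_l}-1|^2=O(h^{2-d})$ for each coordinate $x_l$. Thus the density $|\mathcal K|^2/\|\mathcal K\|_2^2$ concentrates at the origin.

For $\|j\|=O(1/h)$, the $j$th Fourier coefficient of $Mv_l1_c$ is $e^{-2\pi\mathrm ij^\top\mathbf x_c}\{1_{l=1}+O(1/\omega)\}$, because the fine cubes have side of order $h/\omega$. Therefore

$$M\Lambda(v_l1_c)=1_{l=1}\,\mathcal K(\cdot-\mathbf x_c)+o(h^{-d/2})\quad\text{in }L^2,$$

uniformly in $c$. Since the $\mathbf Z_c$ are uncorrelated, (A.9) and (A.10) give

$$\mathbb E\|g\Lambda\boldsymbol\zeta\|_2^2=\frac{I_2}{M^2\tilde h^d}\sum_c\bar f(\mathbf x_c)\,\mathbb E\|\mathbf Z_{c,1}\|^2+o(D)=\{I_2+o_*(1)\}D .$$

**Step 5: the bias.** We have $0\le1-\tilde\lambda_j\le\tilde h^m\|2\pi j\|^m$, and $\tilde\lambda_j=1$ when $\|2\pi j\|^m\le\omega$. Since $\bar{\mathbf p}$ is fixed and smooth, $\|(I-\Lambda)\bar{\mathbf p}\|_2=o(h^m)$.

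For $\mathbf u=\mathbf p-\bar{\mathbf p}$, write

$$g(I-\Lambda)\mathbf u=(I-\Lambda)(g\mathbf u)+\{\Lambda(g\mathbf u)-g\Lambda\mathbf u\}.$$

The first term has norm at most

$$\tilde h^m\|\nabla^m(g\mathbf u)\|_2\le\tilde h^m\big(\sqrt Q+C\|\mathbf u\|_{H^{m-1}}\big),$$

where $\|\cdot\|_{H^{m-1}}$ is the Sobolev norm. The second term has Fourier coefficients $\sum_{j'}\hat g_{j-j'}(\tilde\lambda_j-\tilde\lambda_{j'})\hat{\mathbf u}_{j'}$, and

$$|\tilde\lambda_j-\tilde\lambda_{j'}|\le C\tilde h^m\|j-j'\|^m(1+\|j'\|)^{m-1}.$$

Since $g$ is smooth, Young's inequality bounds its norm by $C\tilde h^m\|\mathbf u\|_{H^{m-1}}$.

Interpolation between $\|\mathbf u\|_2\le\delta$ and $\|\mathbf u\|_{H^m}=O(1)$ gives $\|\mathbf u\|_{H^{m-1}}=O(\delta^{1/m})$. The squared bias is therefore at most $h^{2m}\{Q+o_*(1)\}=\{A+o_*(1)\}D$.

Substitution in (A.11) gives

$$\mathrm{MSPE}(\hat{\mathbf p})\le\{I_2+A+o_*(1)\}D=\{\Psi(V)+o_*(1)\}n^{-\gamma}.$$

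This proves Theorem 5, and with it the upper bounds in Theorems 2 and 3.

For Theorem 1, omit the pilot and the stopping rule. Take $B=1$, $N_2=N$, $\tilde\pi=\min(1,na/N)$ and $\tilde V=V(a)$. Then (A.9) holds, and Steps 3–5 apply unchanged. $\square$

### Proof of Theorem 4

(a) Algorithm 1 selects its subsample in one pass without working memory, which gives the upper bound.

For the lower bound, put $G=\lceil LN/n\rceil=n^{o(1)}$ and $B=GS$. Then $NB/n\le G^2S=o(J)$ and $\ln(J/B)\asymp\ln n$. We simulate any selector by a reduction.

Divide each block into runs of $G$ rows. In each pass, the current block runs the selector on its own rows. For each append, it sends a $1$ and the position of the row within its run, and that row is then appended to the record. It closes each run with a $0$. After its last row it sends the $S$ memory bits. The record contains everything that the next block or the estimator needs.

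The number of bits is at most

$$L\lceil N/G\rceil+n(2+\log_2G)+LS\lceil N/B\rceil=o(n\ln n).$$

The cost is thus at most $n+o(n)$. Theorem 3 with this budget gives the lower bound $\Psi(V_*)$.

(b) Use the estimator from the proof of Theorem 1, with $a=1$ and with $\lfloor N/2\rfloor$ in place of $n$. For small $\delta$, its risk is $O(N^{-\gamma})=o(n^{-\gamma})$. It depends on the data only through the number of selected rows with each fine cube, category and sign pattern. These counts can be accumulated in one pass with $N^{1-\gamma}(\ln N)^{O(1)}=J^{1+o(1)}$ bits, without appending any row. $\square$
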